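\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Perfect capture of a traveling $n$-photon Fock state by $n$ qubits with one tunable parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit with a suitably modulated coupling to a traveling field absorbs one photon of known wavepacket as perfectly as a resonator does. We show that $n$ qubits with pairwise exchange interactions perfectly absorb every state of up to $n$ photons in that wavepacket. The lossless Markov model and the modulation, which is singular at the onset of the pulse, are the same as for one photon. The relative decay rates of the qubits are the reciprocals of the zeros of the Laguerre polynomial of degree $n$. No other rates work for an excitation-conserving $n$-qubit device that is regular after the onset. We also determine the entire $2^n$-dimensional space of field states that the device captures. Run in reverse, it turns $n$ fully excited qubits into an exactly single-mode $n$-photon Fock state.
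\end{abstract}

\section{Introduction}

The nodes of a quantum network store information in matter, while the links carry it in pulses of light. Since the work of Cirac, Zoller, Kimble and Mabuchi \cite{CZKM97}, a standard way to pass from one to the other has been to modulate the coupling of the receiver so that nothing is reflected. Nurdin, James and Yamamoto \cite{NJY16} gave the modulation explicitly: a photon with wavepacket $\xi$ is perfectly absorbed with the coupling parameter
\begin{equation}
\gamma(t)=-\frac{\xi(t)}{\sqrt{W(t)}},\qquad W(t)=\int_0^t|\xi(s)|^2ds. \label{eq:gamma}
\end{equation}
They point out that the absorber may be either a qubit or a resonator, since only one excitation is present.

With several photons this equivalence fails. The resonator, being linear, still captures every state of the mode $\xi$ \cite{KM19}, but the qubit saturates. This paper asks whether the equivalence can be restored. Is there a finite collection of qubits, with no resonator in front of it, that captures $n$ photons exactly? How many qubits does it take?

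Earlier work, much of it on the time-reversed problem of emission, gives approximate answers. In \cite{PC08,GT15} it is shown that $n$ symmetric excitations of $N$ identical atoms decay into a nearly single-mode Fock state when $N\gg n$, so that saturation is weak. The case $N=n$ is Dicke superradiance. There the light is multimode \cite{PPGC19}, with about $90\%$ of the photons in the dominant mode \cite{PGC20,LM21}. More recently, it has been shown that one two-level system can add a photon to a Fock pulse, or subtract one, with high fidelity, using either a constant \cite{Lund24} or a modulated \cite{Luo25} coupling. Such steps can be cascaded.

We give an exact answer with $N=n$. The qubits must be coupled to the field unequally, with relative rates $1/x_j$, where $x_1,\ldots,x_n$ are the zeros of the $n$th Laguerre polynomial. An explicit exchange interaction then cancels the effect of saturation, and all time dependence enters through the one function \eqref{eq:gamma}. The same device captures many multimode states, which we determine completely. To our knowledge, no exact construction of this kind was previously known for $n\geq2$.

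Our methods come from two sources. Necessity of the couplings follows from the zero-dynamics principle \cite{YJ14}, which is used for one photon in \cite{NJY16}. The solution of the dynamics uses commuting operators of Dunkl type \cite{Dunkl89,Poly92}, in the degenerate form that appears in the theory of Calogero--Moser spaces and the Gaudin model \cite{EG02,MTV14}. Laguerre zeros also occur as the sites of a solvable Hermitian spin chain \cite{FI94}. What we add is that this algebra computes the photon wavefunctions of an open qubit system.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:absorber} defines the absorber, finds the states that it captures, proves its uniqueness, and treats imperfections. Section \ref{sec:conclusion} concludes, and an algebraic lemma is proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$ and use $^*$ for adjoints and complex conjugates, with $\Im\{X\}=(X-X^*)/2\imath$. Qubit $j$ has lowering operator $\sigma_j$. For a set $S$ of qubits, $|S\rangle$ is the basis state in which exactly those qubits are excited. The complete homogeneous symmetric polynomial $h_r$ is the sum of all monomials of degree $r$, and $e_r$ is the elementary symmetric polynomial.

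\subsection{Qubit devices driven by a multi-photon field}

The field is one lossless Markov channel with annihilation process $A(t)$ and vacuum $|\Omega\rangle$. An $m$-photon vector is a symmetric function $\Phi(t_1,\ldots,t_m)$, with squared norm $\int_{0<t_1<\cdots<t_m}|\Phi|^2$. We write $A^*(\xi)=\int_0^\infty\xi\,dA^*$. For a normalized wavepacket $\xi$, the Fock state $|m_\xi\rangle=A^*(\xi)^m|\Omega\rangle/\sqrt{m!}$ is the function $\sqrt{m!}\,\xi(t_1)\cdots\xi(t_m)$. We put the origin of time at the onset of the pulse, so that $W(t)>0$ for $t>0$.

A \emph{passive device} on $N$ qubits is an open system $(I,L(t),H(t))$, in the notation of \cite{GJ09}, such that
\begin{itemize}
\item $L(t)=\sum_{j=1}^N\gamma_j(t)\sigma_j$, with each $\gamma_j$ locally square integrable on $(0,\infty)$;
\item $H(t)$ is self-adjoint and locally integrable on $(0,\infty)$, conserves the number of excitations, and is normalized by $H(t)|\emptyset\rangle=0$.
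\end{itemize}
Thus a singularity at $t=0$ is allowed. We call $H$ an \emph{exchange Hamiltonian} if $H=\sum_{j,k}H_{jk}(t)\sigma_j^*\sigma_k$.

The evolution from a time $s>0$ obeys the quantum stochastic differential equation (QSDE) \cite{HP84}
\[
dU=(K\,dt+L\,dA^*-L^*dA)\,U,\qquad K=-\imath H-\tfrac12L^*L,\qquad U(s,s)=I .
\]
Start the qubits in $|\emptyset\rangle$ and the field in $\Phi$. Let $C_{T,s}\Phi=\langle\Omega|U(T,s)(|\emptyset\rangle\otimes\Phi)$ be the component of the final state in which the field is empty. Let $V(t,s)$ be the propagator of $\dot v=Kv$. The vacuum on the left removes the $dA^*$ term, and iterating the QSDE gives, for an $m$-photon $\Phi$,
\begin{equation}
\begin{split}
C_{T,s}\Phi=(-1)^m\int_{s<t_1<\cdots<t_m<T}&\Phi(t_1,\ldots,t_m)\,V(T,t_m)L(t_m)^*\cdots\\
&\cdots V(t_2,t_1)L(t_1)^*|\emptyset\rangle\,dt_1\cdots dt_m .
\end{split}\label{eq:C}
\end{equation}
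For a unit vector $\Phi$, the \emph{capture probability} is $\|C_{T,s}\Phi\|^2$. The device \emph{perfectly captures} $\Phi$ if $\|C_{T,s}\Phi\|\to\|\Phi\|$ as $s\to0$ and $T\to\infty$.

\subsection{Laguerre modes of a wavepacket}
\label{sec:modes}

The Laguerre polynomial $\mathcal L_n(x)=\sum_{m=0}^n\binom nm(-x)^m/m!$ has simple positive zeros $x_1<\cdots<x_n$ and satisfies $x\mathcal L_n''+(1-x)\mathcal L_n'+n\mathcal L_n=0$. Evaluating $\mathcal L_n''/\mathcal L_n'$ at a zero gives the relation of Stieltjes \cite{Szego}:
\begin{equation}
\frac1{2x_j}+\sum_{k\neq j}\frac1{x_j-x_k}=\frac12 . \label{eq:stieltjes}
\end{equation}

With $\gamma$ as in \eqref{eq:gamma}, put $\tau(t)=\int_t^\infty|\gamma|^2=-\ln W(t)$. By a change of variables,
\begin{equation}
E\longmapsto-\gamma(t)E(\tau(t)) \label{eq:clock}
\end{equation}
is an isometry of $L^2(0,\infty)$ into itself. It takes the orthonormal basis $e^{-\tau/2}\mathcal L_k(\tau)$ to the orthonormal modes
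\[
\xi_k(t)=\xi(t)\,\mathcal L_k(\tau(t)),\qquad k=0,1,2,\ldots,
\]
of which the first is $\xi$ itself. If $\xi\neq0$ almost everywhere on $(0,\infty)$, these modes are complete. Indeed, taking $E$ to be an indicator function shows that any $g$ orthogonal to the range of \eqref{eq:clock} has $\int_s^t\gamma^*g=0$ for all $0<s<t$.

\section{An $n$-qubit absorber with one time-dependent parameter}
\label{sec:absorber}

For distinct positive numbers $x_1,\ldots,x_n$ and real numbers $\delta_1,\ldots,\delta_n$, consider the device
\begin{equation}
\begin{gathered}
G=(I,\ \gamma(t)L_0,\ |\gamma(t)|^2H_0),\qquad L_0=\sum_{j=1}^n\frac{\sigma_j}{\sqrt{x_j}},\\
H_0=\sum_{j}\delta_j\sigma_j^*\sigma_j+\frac\imath2\sum_{j\neq k}\frac{x_j+x_k}{\sqrt{x_jx_k}\,(x_j-x_k)}\,\sigma_j^*\sigma_k .
\end{gathered}\label{eq:device}
\end{equation}
The \emph{Laguerre absorber} is the case in which the $x_j$ are the zeros of $\mathcal L_n$ and all $\delta_j=0$. For $n=1$ it is the absorber of \cite{NJY16}. For $n=2$ the relative rates are $1/x_j=1\pm1/\sqrt2$, and $H_0=\frac\imath2(\sigma_2^*\sigma_1-\sigma_1^*\sigma_2)$.

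\begin{theorem}
\label{thm:main}
For the Laguerre absorber and any wavepacket $\xi$, the maps $C_{T,s}$ converge strongly, as $s\to0$ and $T\to\infty$, to a map $C$. This map is unitary from a $2^n$-dimensional space $\mathcal A_n$ of field states onto the state space of the qubits, and it vanishes on $\mathcal A_n^\perp$. Moreover:
\begin{enumerate}
\item[(a)] For $0\leq m\leq n$ we have $|m_\xi\rangle\in\mathcal A_n$, and
\begin{equation}
C|m_\xi\rangle=\varphi_m:=\frac1{\sqrt{m!}\binom nm}\sum_{|S|=m}\Big(\prod_{j\in S}\sqrt{x_j}\Big)|S\rangle . \label{eq:code}
\end{equation}
\item[(b)] For $1\leq m\leq n$, the $m$-photon part of $\mathcal A_n$ consists of the functions
\begin{equation}
\xi(t_1)\cdots\xi(t_m)\,q(\tau(t_1),\ldots,\tau(t_m)), \label{eq:form}
\end{equation}
where $q$ is a symmetric polynomial with $h_r(\partial_1,\ldots,\partial_m)q=0$ for all $r>n-m$.
\item[(c)] The Fock state with $m_k$ photons in each mode $\xi_k$ lies in $\mathcal A_n$ whenever $\sum_k(k+1)m_k\leq n$. If $\xi\neq0$ almost everywhere on $(0,\infty)$, then $\|C\Phi\|\to\|\Phi\|$ as $n\to\infty$ for every field state $\Phi$.
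\end{enumerate}
\end{theorem}

In particular, every superposition of $|0_\xi\rangle,\ldots,|n_\xi\rangle$ is stored coherently, and reading out the qubits measures its photon number without error. Other members of the family \eqref{eq:device} capture photons with different, non-orthogonal wavepackets.

\begin{theorem}
\label{thm:general}
Let $\mu_1,\ldots,\mu_n$ be complex numbers with $\Re\mu_j>-1/2$. There are parameters $x_j,\delta_j$ for which the device \eqref{eq:device} perfectly captures $\prod_{j\in S}A^*(\xi W^{\mu_j})|\Omega\rangle$ for every $S\subseteq\{1,\ldots,n\}$.
\end{theorem}

For $n$ photons in one mode, the design is forced in the following sense.

\begin{theorem}
\label{thm:unique}
Suppose that a passive device on $N$ qubits perfectly captures $|n_\xi\rangle$. Let $J=\{t>0:W(t)<1\}$, and let $x_j$ be the zeros of $\mathcal L_n$.
\begin{enumerate}
\item[(a)] For almost every $t$ with $\xi(t)\neq0$, at least $n$ of the $\gamma_j(t)$ are nonzero.
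\item[(b)] If $N=n$, then for almost every such $t$ the rates $|\gamma_j(t)|^2$ are the numbers $|\gamma(t)|^2/x_j$ in some order.
\item[(c)] Suppose that $N=n$, that $H$ is an exchange Hamiltonian, and that $\xi\neq0$ almost everywhere on $J$. Then the device agrees almost everywhere on $J$ with the Laguerre absorber, after relabeling the qubits and passing to a rotating frame for each.
\item[(d)] If $n\geq2$, then for no $N$ can $H$ have the form $\sum_j\Delta_j(t)\sigma_j^*\sigma_j$.
\end{enumerate}
\end{theorem}

A series connection of $n\geq2$ single-qubit absorbers has $|H_{jk}|=\frac12|\gamma_j\gamma_k|$, which is smaller than the value in \eqref{eq:device}. So for $\xi$ as in (c), no choice of modulations makes it perfect. The interaction $H_0$ can nevertheless be produced by the field itself if each qubit meets the field at several points with negligible delays, as for the braided giant atoms of \cite{KJN18}. The series product \cite{GJ09} gives
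\[
(I,-L_2,0)\triangleleft(I,-L_1,0)\triangleleft(I,L_2,0)\triangleleft(I,L_1,0)=(I,0,2\Im\{L_2^*L_1\}).
\]
Taking $L_1$ and $L_2$ to be fixed real multiples of $\gamma(t)\sigma_k$ and $\gamma(t)\sigma_j$ yields the pair term of \eqref{eq:device}, including the factor $|\gamma(t)|^2$.

\subsection{Determining the captured states by solving the QSDE}
\label{sec:solve}

We begin with arbitrary parameters in \eqref{eq:device}. Put $M=\frac12L_0^*L_0-\imath H_0$, so that
\begin{equation}
M=\sum_j\Big(\frac1{2x_j}-\imath\delta_j\Big)\sigma_j^*\sigma_j+\sum_{j\neq k}\frac{\sqrt{x_j/x_k}}{x_j-x_k}\,\sigma_j^*\sigma_k . \label{eq:M}
\end{equation}
For a qubit vector $f$ with $m$ excitations and $\tau_1\geq\cdots\geq\tau_m\geq0$, define
\[
E_f(\tau_1,\ldots,\tau_m)=\langle\emptyset|L_0e^{-(\tau_1-\tau_2)M}L_0\cdots e^{-(\tau_{m-1}-\tau_m)M}L_0e^{-\tau_mM}f\rangle .
\]
Since $K=-|\gamma|^2M^*$, we have $V(t',t)=e^{-(\tau(t)-\tau(t'))M^*}$. Formula \eqref{eq:C} becomes
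\begin{equation}
\begin{gathered}
\langle f|e^{-\tau(T)M^*}C_{T,s}\Phi\rangle=\int_{s<t_1<\cdots<t_m<T}\Phi_f^*\,\Phi,\\
\Phi_f(t_1,\ldots,t_m)=(-1)^m\gamma(t_1)\cdots\gamma(t_m)\,E_f(\tau(t_1),\ldots,\tau(t_m)).
\end{gathered}\label{eq:pairing}
\end{equation}
Our task is to compute $E_f$.

Use the coordinates $f=\sum_Sf(S)\big(\prod_{j\in S}\sqrt{x_j}\big)|S\rangle$, and put $p_j=\frac1{2x_j}-\frac12-\imath\delta_j$. Then
\begin{equation}
\begin{aligned}
(L_0f)(S)&=\sum_{k\notin S}f(S\cup\{k\}),\\
\big((M-\tfrac m2)f\big)(S)&=\sum_{j\in S}\Big(p_jf(S)+\sum_{k\notin S}\frac{f(S\cup\{k\}\setminus\{j\})}{x_j-x_k}\Big).
\end{aligned}\label{eq:coords}
\end{equation}
We now label the excitations, which splits $M$ into one commuting term for each of them. On functions $F$ of a permutation $\pi$ of $\{1,\ldots,n\}$, define
\begin{gather*}
(z_aF)(\pi)=x_{\pi(a)}F(\pi),\qquad(d_aF)(\pi)=p_{\pi(a)}F(\pi),\\
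(P_{ab}F)(\pi)=F(\pi\circ(a\,b)),\qquad y_a=d_a+\sum_{b\neq a}(z_a-z_b)^{-1}P_{ab}.
\end{gather*}
Conjugation by $P_{ab}$ interchanges the indices $a$ and $b$ on all these operators. The following fact is known \cite{Dunkl89,EG02}; the Appendix gives a direct proof.

\begin{lemma}
\label{lem:dunkl}
The operators $y_1,\ldots,y_n$ commute. There are complex numbers $\mu_1,\ldots,\mu_n$ such that $\prod_{a=1}^n(u-y_a)=\chi(u)I$, where $\chi(u)=\prod_{j=1}^n(u-\mu_j)$.
\end{lemma}

We call the $\mu_j$ the \emph{exponents} of the device. Note that $\chi(y_a)=0$ for every $a$.

Lift a vector $f$ with $m$ excitations to the function $\hat f(\pi)=f(\{\pi(1),\ldots,\pi(m)\})$. This lift is injective. Let $Q_m$ be the operator that averages over all permutations of the positions $m,\ldots,n$. By \eqref{eq:coords},
\begin{equation}
\widehat{Mf}=\big(\tfrac m2+y_1+\cdots+y_m\big)\hat f,\qquad\widehat{L_0f}=(n-m+1)Q_m\hat f . \label{eq:lift}
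\end{equation}
In the first identity, the terms with $a,b\leq m$ describe a hop onto an excited qubit, which is forbidden. They cancel in pairs, because $P_{ab}\hat f=\hat f$ and $(z_a-z_b)^{-1}$ is antisymmetric.

Substitute \eqref{eq:lift} into the definition of $E_f$. Each $Q_a$ commutes with $y_1,\ldots,y_{a-1}$, so it can be moved to the left and absorbed into $Q_1$, the mean over all permutations. Since the $y_a$ commute, we obtain
\begin{equation}
E_f=e^{-(\tau_1+\cdots+\tau_m)/2}q_f,\qquad q_f=\frac{n!}{(n-m)!}\,Q_1e^{-\tau_1y_1-\cdots-\tau_my_m}\hat f . \label{eq:q}
\end{equation}
The last expression is an entire function of $(\tau_1,\ldots,\tau_m)$. It is symmetric, because $Q_1P_{ab}=Q_1$ and $P_{ab}\hat f=\hat f$ for $a,b\leq m$. Hence $\Phi_f$ has the form \eqref{eq:form} with $q=q_f$.

To say which functions $q$ occur, define symmetric polynomials $R_r$ by
\begin{equation}
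\frac{\prod_{j=1}^n(1-\mu_jv)}{\prod_{a=1}^m(1-u_av)}=\sum_{r\geq0}R_r(u_1,\ldots,u_m)\,v^r . \label{eq:R}
\end{equation}

\begin{proposition}
\label{prop:range}
Suppose that all exponents satisfy $\Re\mu_j>-1/2$. Then $C_{T,s}$ converges strongly to a map $C$ whose adjoint $f\mapsto\Phi_f$ is an isometry. For $1\leq m\leq n$, the $m$-photon part of the range of $C^*$ consists of the functions \eqref{eq:form} with $q$ symmetric and entire and
\begin{equation}
R_r(-\partial_1,\ldots,-\partial_m)\,q=0\qquad\text{for all }r>n-m. \label{eq:pde}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:lift} and Lemma \ref{lem:dunkl}, every eigenvalue of $M$ on the sector with $m\geq1$ excitations is a sum of $m$ numbers of the form $\frac12+\mu_j$. So $e^{-\tau M}\to0$ on that sector. As $M+M^*=L_0^*L_0$, it follows that $\int_0^\infty\|L_0e^{-\tau M}f\|^2d\tau=\|f\|^2$. Applying this $m$ times gives $\|E_f\|=\|f\|$, and then $\|\Phi_f\|=\|f\|$ by \eqref{eq:clock}. Letting $s\to0$ and $T\to\infty$ in \eqref{eq:pairing} proves the first assertion.

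Put $u_a=y_a$ in \eqref{eq:R}. By Lemma \ref{lem:dunkl}, the left side becomes $\prod_{a>m}(1-y_av)$, which has degree at most $n-m$. Thus $R_r(y_1,\ldots,y_m)=0$ for $r>n-m$, and every $q_f$ satisfies \eqref{eq:pde}. The $q_f$ form a space of dimension $\binom nm$. It remains to show that the space of symmetric entire solutions of \eqref{eq:pde} is no larger.

Such a solution $q$ is determined by the linear functional $g\mapsto(g(-\partial)q)(0)$ on symmetric polynomials $g$. This functional vanishes on the ideal generated by the $R_r$ with $r>n-m$. The Schur polynomials $\mathsf s_\nu=\det(h_{\nu_a-a+b})_{a,b=1}^m$, indexed by partitions $\nu_1\geq\cdots\geq\nu_m\geq0$, are a basis of the symmetric polynomials \cite[Section I.3]{Mac}. If $\nu_1>n-m$, the first row of this determinant contains only entries $h_r$ with $r>n-m$. Since $R_r-h_r$ has degree less than $r$, the polynomial $\mathsf s_\nu$ is then congruent modulo the ideal to a symmetric polynomial of lower degree. By induction on the degree, the functional is determined by its values on the $\mathsf s_\nu$ with $\nu_1\leq n-m$. There are $\binom nm$ of these.
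\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Relation \eqref{eq:stieltjes} says that every $y_a$ annihilates the constant function. Therefore $\chi(u)=u^n$, all exponents vanish, and $R_r=h_r$. The $y_a$ are nilpotent, so each $q_f$ is a polynomial. With $\mathcal A_n$ the range of $C^*$, Proposition \ref{prop:range} gives the first assertions and (b).

For $f=\varphi_m$, the function $\hat f$ is the constant $\sqrt{m!}\,(n-m)!/n!$. Then \eqref{eq:q} gives $q_f=\sqrt{m!}$, so $C^*\varphi_m=|m_\xi\rangle$. This proves (a).

The Fock state in (c) has the form \eqref{eq:form}, with $m=\sum_km_k$ and $q$ of total degree $\sum_kkm_k\leq n-m$. It therefore satisfies the condition in (b). When the modes $\xi_k$ are complete, their Fock states form an orthonormal basis, each member of which lies in $\mathcal A_n$ for all large $n$. This proves (c).
\end{proof}

For later use we record that, by \eqref{eq:lift} and $\prod_jx_j=n!$,
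\begin{equation}
L_0\varphi_m=\sqrt m\,\varphi_{m-1},\qquad M\varphi_m=\tfrac m2\varphi_m,\qquad\varphi_n=|\{1,\ldots,n\}\rangle . \label{eq:ladder}
\end{equation}
The first two relations are those of the number states of a damped resonator.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We construct a device with the prescribed exponents. The construction is an instance of the rank-one commutator relation of \cite{KKS78}. Let $c$ be the column vector with entries $c_j=\sqrt{1+2\Re\mu_j}$. Let $B$ be upper triangular, with $B_{jj}=\frac12+\mu_j$ and $B_{jk}=c_jc_k$ for $j<k$. Then $B+B^*=cc^*$. The eigenvalues of $B$ have positive real parts, so no eigenvector is orthogonal to $c$. Every eigenspace is therefore one-dimensional, and the minimal polynomial of $B-\frac12$ is $\prod_j(u-\mu_j)$.

The positive definite matrix $X=\int_0^\infty e^{-\tau B}e^{-\tau B^*}d\tau$ satisfies $BX+XB^*=I$. Hence $XB-BX=Xcc^*-I$. Pass to an orthonormal eigenbasis of $X$, with eigenvalues $x_j$, choosing phases so that $c$ has nonnegative components $c_j'$. The entries $B'_{jk}$ of $B$ in this basis satisfy
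\[
x_jc_j'^{\,2}=1,\qquad(x_j-x_k)B'_{jk}=x_jc_j'c_k'=\sqrt{x_j/x_k}\quad(j\neq k).
\]
So the $x_j$ are distinct. Also $2\Re B'_{jj}=1/x_j$. With $\delta_j=-\Im B'_{jj}$, the matrix $B'$ is thus the one-excitation block of \eqref{eq:M}. From $\chi(y_1)=0$ and \eqref{eq:lift} we get $\chi(B-\frac12)=0$, which forces $\chi(u)=\prod_j(u-\mu_j)$.

For $S=\{j_1,\ldots,j_m\}$, the state in the theorem has the form \eqref{eq:form}, where $q$ is the symmetrization of $\exp(-\sum_a\mu_{j_a}\tau_a)$. By \eqref{eq:R}, $R_r(\mu_{j_1},\ldots,\mu_{j_m})=0$ for $r>n-m$. So $q$ satisfies \eqref{eq:pde}, and the state is perfectly captured.
\end{proof}

\noindent\textbf{The corresponding generator.} Let $\lambda=\xi/\sqrt{1-W}$ be the single photon generator modulation of \cite{GJNC12}, and consider $(I,\lambda L_0,-|\lambda|^2H_0)$ with vacuum input. Now $K=-|\lambda|^2M$. Iterating the QSDE shows that the wavefunction emitted from an initial state $f$ is
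\[
\lambda(t_1)\cdots\lambda(t_m)\,E_f\big({-\ln(1-W(t_m))},\ldots,-\ln(1-W(t_1))\big),\qquad t_1<\cdots<t_m .
\]
For the Laguerre parameters and $f=\varphi_m$, this is $|m_\xi\rangle$. In particular, $n$ fully excited qubits emit exactly $|n_\xi\rangle$. For $\xi(t)=\sqrt\kappa\,e^{-\kappa t/2}$ we have $\lambda=\sqrt\kappa$, so no modulation is needed. With $\lambda=1$ and the parameters of Theorem \ref{thm:general}, the fully excited state emits a multiple of $\prod_jA^*(e^{-(\mu_j+1/2)t})|\Omega\rangle$, that is, $n$ photons with any prescribed frequencies and linewidths.

\subsection{Determining the couplings from the zero-dynamics principle}
\label{sec:zero}

We now consider any passive device and prove Theorem \ref{thm:unique}. For $0\leq m\leq n$, put $\psi^s_m(t)=C_{t,s}|m_\xi\rangle$. Then $\psi^s_0=|\emptyset\rangle$, and $\psi_m^s(s)=0$ for $m\geq1$. By \eqref{eq:C}, these vectors solve
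\begin{equation}
\dot\psi_m=K\psi_m-\sqrt m\,\xi L^*\psi_{m-1}. \label{eq:ode}
\end{equation}
Every solution of \eqref{eq:ode} satisfies
\begin{equation}
\frac d{dt}\|\psi_m\|^2=m|\xi|^2\|\psi_{m-1}\|^2-\|L\psi_m+\sqrt m\,\xi\psi_{m-1}\|^2 . \label{eq:balance}
\end{equation}
Two consequences follow. First, $\|\psi_m^s\|^2\leq W^m$, by induction on $m$. Second, since $m\binom nm=(n-m+1)\binom n{m-1}$, the quantity
\begin{equation}
\|\psi\|_t^2=\sum_{m=0}^n\binom nm(1-W(t))^{n-m}\|\psi_m(t)\|^2 \label{eq:norm}
\end{equation}
is nonincreasing along every solution. For $\psi^s$ it is the probability that no photon has appeared in the output by time $t$.

For $s'<s\leq t$ we therefore have
\[
\|\psi^s-\psi^{s'}\|_t^2\leq\|\psi^s-\psi^{s'}\|_s^2\leq1-(1-W(s))^n .
\]
So as $s\to0$, $\psi^s$ converges locally uniformly on $J$ to a solution $\psi$ of \eqref{eq:ode}.

Suppose that $|n_\xi\rangle$ is perfectly captured. Since $\|\psi^s\|_t\geq\|\psi_n^s(T)\|$ for $T\geq t$, we get $\|\psi\|_t\geq1$. Together with $\|\psi_m\|^2\leq W^m$ and the binomial theorem, this forces $\|\psi_m\|^2=W^m$ on $J$ for every $m\leq n$. The last term of \eqref{eq:balance} must then vanish. In terms of the unit vectors $\phi_m=\psi_m/W^{m/2}$, this is the zero-dynamics condition
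\begin{equation}
L\phi_m=\sqrt m\,\gamma\,\phi_{m-1}\qquad\text{almost everywhere on }J,\quad1\leq m\leq n. \label{eq:zero}
\end{equation}
Note that $\xi=0$ almost everywhere outside $J$.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
(a) By \eqref{eq:zero}, $L^n\neq0$ for almost every $t$ with $\xi(t)\neq0$. But $L^n=n!\sum_{|S|=n}\prod_{j\in S}\gamma_j\sigma_j$.

(b) When $N=n$, the vector $\phi_n$ is the fully excited state up to a phase. Computing $\|L^m\phi_n\|^2$ both directly and from \eqref{eq:zero} gives
\[
(m!)^2e_m(|\gamma_1|^2,\ldots,|\gamma_n|^2)=\frac{n!}{(n-m)!}\,|\gamma|^{2m},\qquad0\leq m\leq n .
\]
These equations say that $\prod_j(1-x|\gamma_j/\gamma|^2)=\mathcal L_n(x)$.

(c) By \eqref{eq:zero} with $m=n$, the ratio $\gamma_j/\gamma$ equals almost everywhere $\sqrt n$ times a component of $\phi_{n-1}$, divided by the phase of $\phi_n$. This function is locally absolutely continuous on the interval $J$. By (b) its modulus takes finitely many values, so it is constant. After relabeling, $\gamma_j=\gamma e^{\imath\theta_j}/\sqrt{x_j}$ with $\theta_j$ locally absolutely continuous. In the frame defined by $\exp(\imath\sum_j\theta_j\sigma_j^*\sigma_j)$ we have $L=\gamma L_0$, and $H$ is still an exchange Hamiltonian.

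Comparing \eqref{eq:zero} with \eqref{eq:ladder} shows that the $\phi_m$ equal the $\varphi_m$ up to a common phase. That phase is $1$, because $\phi_0=|\emptyset\rangle$. Thus $\psi_m=W^{m/2}\varphi_m$. The same vectors solve \eqref{eq:ode} for the Laguerre absorber, for which \eqref{eq:ladder} gives
\begin{equation}
K\psi_m-\sqrt m\,\xi L^*\psi_{m-1}=(K+L^*L)\psi_m=|\gamma|^2M\psi_m=\tfrac m2|\gamma|^2\psi_m=\dot\psi_m . \label{eq:check}
\end{equation}
Subtracting the two equations, we find that the exchange Hamiltonian $H'=H-|\gamma|^2H_0$ annihilates every $\varphi_m$, for almost every $t\in J$.

Hence $H'$ annihilates $\bigotimes_j(|0\rangle+\sqrt{x_j}|1\rangle)$, which is a combination of the $\varphi_m$. Fix $j\neq k$. Pair this identity with $\langle1|-\sqrt{x_j}\langle0|$ on qubit $j$, with $\langle1|-\sqrt{x_k}\langle0|$ on qubit $k$, and with $\langle0|$ on the others. Only the terms acting on both $j$ and $k$ survive, and they give $H'_{jk}x_k+H'_{kj}x_j=0$. Since $|H'_{jk}|=|H'_{kj}|$ and $x_j\neq x_k$, we get $H'_{jk}=0$. The diagonal entries then vanish because $H'\varphi_1=0$.

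(d) Under \eqref{eq:zero}, equation \eqref{eq:ode} reads $\dot\psi_m=-\imath H\psi_m-\frac12\sqrt m\,\xi L^*\psi_{m-1}$. Put $v_j=\langle\{j\}|\psi_1\rangle$ and $v_{jk}=\langle\{j,k\}|\psi_2\rangle/\sqrt2$. If $H=\sum_j\Delta_j\sigma_j^*\sigma_j$, then
\[
\dot v_j=-\imath\Delta_jv_j-\tfrac12\xi\gamma_j^*,\qquad\dot v_{jk}=-\imath(\Delta_j+\Delta_k)v_{jk}-\tfrac12\xi(\gamma_j^*v_k+\gamma_k^*v_j).
\]
So $|v_{jk}-v_jv_k|$ is constant on $J$. It tends to zero as $t\to0$, and hence vanishes. Using $\sum_j|v_j|^2=W$, we obtain
\[
W^2=\|\psi_2\|^2=2\sum_{j<k}|v_jv_k|^2=W^2-\sum_j|v_j|^4 ,
\]
which is impossible since $W>0$.
\end{proof}

\subsection{Effect of imperfect realization}
\label{sec:imperfect}

\noindent\textbf{Truncated modulation.} In the Laguerre absorber, replace $\gamma$ by any bounded function $\tilde\gamma$, so that we may start at $s=0$. By \eqref{eq:ladder} and \eqref{eq:ode}, the amplitudes $\beta_m=\langle\varphi_m|\psi_m\rangle$ obey
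\[
\dot\beta_m=-\tfrac m2|\tilde\gamma|^2\beta_m-m\,\xi\tilde\gamma^*\beta_{m-1},\qquad\beta_0=1,\qquad\beta_m(0)=0\quad(m\geq1).
\]
The solution is $\beta_m=\beta_1^m$, and the equation for $\beta_1$ does not depend on $n$. So if one qubit with modulation $\tilde\gamma$ captures one photon with probability $\eta$, the $n$ qubits capture $|n_\xi\rangle$ with probability exactly $\eta^n$, as a resonator would. The finest truncation in the numerical example of \cite{NJY16} has $\eta\approx0.9957$. It gives capture probabilities of about $0.991$, $0.979$ and $0.958$ for $n=2$, $5$ and $10$. The qubits need more coupling than the resonator does: their rates add up to $n|\tilde\gamma|^2$, because $\sum_j1/x_j=n$.

\medskip
\noindent\textbf{Miscalibrated weights.} All eigenvalues of $M$ in a given sector coincide, which might suggest extreme sensitivity to errors. This does not happen. Keep $\gamma$, and replace $L_0,H_0$ by constant operators $L_0+L_1$, $H_0+H_1$ that again define a passive device. Put $\varepsilon=\|H_1\|+\|L_0\|\|L_1\|+\frac12\|L_1\|^2$. By \eqref{eq:check}, the vectors $\psi_m=W^{m/2}\varphi_m$ solve the perturbed equations \eqref{eq:ode} up to a source term $|\gamma|^2Z\psi_m$, where
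\[
Z=-\imath H_1+\tfrac12(L_1^*L_0-L_0^*L_1-L_1^*L_1),\qquad\|Z\|\leq\varepsilon,\qquad Z|\emptyset\rangle=0 .
\]
In the seminorm \eqref{eq:norm}, this source is at most $\varepsilon|\gamma|^2\min(1,\sqrt{nW})$, and the initial discrepancy at time $s$ is at most $\sqrt{nW(s)}$. The perturbed equations do not increase the seminorm, and $|\gamma|^2dt=dW/W$. Duhamel's formula therefore gives
\[
\liminf_{s\to0,\,T\to\infty}\|C_{T,s}|n_\xi\rangle\|\geq1-\varepsilon\int_0^1\min(1,\sqrt{nW})\,\frac{dW}W=1-(2+\ln n)\,\varepsilon .
\]

\medskip
\noindent\textbf{Equal couplings.} If the qubits are made identical, as in Dicke superradiance, no modulation can compensate.

\begin{proposition}
For a passive device on $n$ qubits whose $L$ and $H$ are invariant under permutations of the qubits, the capture probability of $|n_\xi\rangle$ is $O(n^{-1/2})$, uniformly in the device, $\xi$, $s$ and $T$.
\end{proposition}

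\begin{proof}
Write $L=g(t)\sum_j\sigma_j$, and set the coefficients to zero outside $[s,T]$. We may then enlarge $[s,T]$ to contain a time $t_*$ with $W(t_*)=1/2$. The capture probability is $|\langle\Xi|n_\xi\rangle|^2$, where $\Xi=C_{T,s}^*|\{1,\ldots,n\}\rangle$. The symmetric state with $k$ excitations is an eigenvector of $H$, and of $L^*L$ with eigenvalue $\Gamma_k|g|^2$, where $\Gamma_k=k(n-k+1)$. So \eqref{eq:C} gives, with $t_{n+1}=T$,
\[
|\Xi(t_1,\ldots,t_n)|^2=\prod_{k=1}^n\Gamma_k|g(t_k)|^2\exp\Big(-\Gamma_k\int_{t_k}^{t_{k+1}}|g|^2\Big).
\]
In the variables $\tau_k=\int_{t_k}^T|g|^2$, this is a restriction of the probability law under which the gaps $\tau_k-\tau_{k+1}$ are independent exponential variables with rates $\Gamma_k$.

Under that law, the density $\rho_k$ of $\tau_k$ is at most $\Gamma_n=n$. For fixed $\tau_*$ and $k\geq1$, the event $\tau_{k+1}\leq\tau_*\leq\tau_k$ has probability $\rho_k(\tau_*)/\Gamma_k\leq n/\Gamma_k$. Let $\Pi_k$ project onto the states with exactly $k$ photons before $t_*$. It follows that $\|\Pi_k\Xi\|^2\leq2n/((k+1)(n-k+1))$, a bound that also holds trivially for $k=0$. Since $\|\Pi_k|n_\xi\rangle\|^2=2^{-n}\binom nk$,
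\[
|\langle\Xi|n_\xi\rangle|\leq\sum_{k=0}^n\|\Pi_k\Xi\|\,\|\Pi_k|n_\xi\rangle\|\leq\sqrt{\frac8n}\,\sum_{k=0}^n\sqrt{2^{-n-2}\binom{n+2}{k+1}} .
\]
The last sum is $O(n^{1/4})$, by the Cauchy--Schwarz inequality with weights $1+(k-n/2)^2/n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the lossless Markov model, $n$ qubits can take the place of a resonator in capturing or emitting up to $n$ photons in a known wavepacket. Their rates are fixed by the zeros of a Laguerre polynomial, pairwise exchange is the only interaction needed, and the full set of captured states can be written down. The absorber inherits the singular onset of the single photon modulation, and truncating it lowers the $n$-photon capture probability exactly as for a resonator. The main practical demand is that every pair of qubits interacts. We leave open whether extra qubits allow exact capture with a sparser network, or with a one-way cascade.

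\appendix
\section*{Appendix: Proof of Lemma \ref{lem:dunkl}}

Put $w_{ab}=(z_a-z_b)^{-1}$ and $r_{ab}=w_{ab}P_{ab}=-r_{ba}$. Operators with disjoint indices commute, so for $a\neq b$,
\[
[y_a,y_b]=[r_{ab},d_a+d_b]+\sum_{c\neq a,b}\big([r_{ab},r_{bc}]+[r_{bc},r_{ca}]+[r_{ca},r_{ab}]\big).
\]
The first commutator vanishes. Since $P_{ab}P_{bc}=P_{bc}P_{ca}=P_{ca}P_{ab}$,
\[
r_{ab}r_{bc}+r_{bc}r_{ca}+r_{ca}r_{ab}=(w_{ab}w_{ac}+w_{bc}w_{ba}+w_{ca}w_{cb})P_{ab}P_{bc}=0 .
\]
The three products in the opposite order add up to the same expression with $a$ and $c$ interchanged. Thus $[y_a,y_b]=0$.

Next, $[y_a,z_b]=P_{ab}$ for $a\neq b$, and $[y_b,z_b]=-\sum_{a\neq b}P_{ab}$. For $k\geq1$ it follows that
\[
\Big[\sum_ay_a^k,\,z_b\Big]=\sum_{a\neq b}\sum_{i=0}^{k-1}\big(y_a^iy_b^{k-1-i}-y_b^iy_a^{k-1-i}\big)P_{ab}=0 .
\]
The $x_j$ are distinct, so the $z_b$ separate permutations, and $\sum_ay_a^k$ is multiplication by a function of $\pi$. It also commutes with every $P_{ab}$, so that function is constant. By Newton's identities, every coefficient of $\prod_a(u-y_a)$ is a scalar. \qed

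\end{document}
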